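\documentclass[a4paper,reqno,tbtags]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toL}{\to_{\mathcal{L}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Sharp Limit Theorems for Tests and Confidence Bands\\ for Distribution Functions in Any Dimension}
\author{Claude}
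\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen and Wellner (2023) showed that the $\phi$-divergence statistics of a univariate empirical distribution function converge in distribution after an additive correction of iterated logarithm type with parameter $\nu>3/4$. We extend this theorem to every dimension $d$ and determine exactly when it holds. For continuous product distributions, the corrected statistics converge if and only if $\nu>(2d+1)/4$ and, in case of $d\ge2$, the index of the divergence lies in $[1-1/d,1]$. For general corrections we obtain an integral test which is necessary and sufficient. For the Kullback--Leibler divergence we prove a limit theorem and a finite sample tail bound for arbitrary distributions on $\RR^d$. The order of this bound is optimal, and it improves on the known one already for $d=1$. For $d\ge2$, a single correction with the optimal leading term $\lfloor d/2\rfloor\log(1/t)$ works for all distributions and yields distribution-free confidence bands. No trimming of the tails is needed.
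\end{abstract}

\paragraph{AMS subject classifications.} 60F05, 60E15, 62G30 (primary); 62G10, 62G15 (secondary).

\paragraph{Key words.} Brownian sheet, confidence band, goodness-of-fit, integral test, multivariate empirical process, $\phi$-divergence, shallow cutting.

\tableofcontents

\section{Introduction and motivations}

\subsection{Some classical facts}

Let $X_1,\dots,X_n$ be independent random vectors in $\RR^d$ with a common distribution $Q$ which is not a point mass. With the orthants $O_x:=\{y\in\RR^d: y\le x\}$, the distribution function is $F(x)=Q(O_x)$, and $\FF_n$ denotes its empirical counterpart. The empirical process $\UU_n:=\sqrt n(\FF_n-F)$ converges in distribution in $\ell^\infty(\RR^d)$ to a centered Gaussian process $\UU$ with covariance $F(x\wedge x')-F(x)F(x')$; see \cite{VW}. We write $\toL$ for convergence in distribution, and limits are taken as $n\to\infty$ unless we say otherwise.

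By an inequality of Kiefer \cite{Kiefer}, $\|\UU_n\|_\infty$ has sub-Gaussian tails, uniformly in $n$ and $F$. This gives tests and confidence bands of Kolmogorov--Smirnov type in any dimension. These procedures ignore that the variance $F(1-F)$ of $\UU_n$ is small in the tails, so they are imprecise there.

\subsection{The Berk--Jones tests and the theorem of D\"umbgen and Wellner}

For $s\in\RR$ let $\phi_s:(0,\infty)\to[0,\infty)$ be given by $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(y)=y^{s-2}$. Its limit at zero is $\phi_s(0)=1/s^+\in(0,\infty]$. For $u\in[0,1]$ and $t\in(0,1)$ put
\[
 K_s(u,t):=t\,\phi_s\Bigl(\frac ut\Bigr)+(1-t)\,\phi_s\Bigl(\frac{1-u}{1-t}\Bigr).
\]
Then $K:=K_1$ is the Kullback--Leibler divergence of two Bernoulli distributions, and $K_2(u,t)=(u-t)^2/[2t(1-t)]$. For $d=1$, Berk and Jones \cite{BJ} used the supremum of $nK(\FF_n,F)$ as a test statistic, Owen \cite{Owen} turned it into a confidence band, and Jager and Wellner \cite{JW} treated $s\in[-1,2]$. The critical values grow like $\log\log n$, which costs precision in the center of the distribution.

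D\"umbgen and Wellner \cite{DW} removed this loss with an additive correction, a device from multiscale testing \cite{DS}. It is built from the functions
\[
 C(t):=\log\log\frac{e}{4t(1-t)},\qquad D(t):=\log(1+C(t)^2).
\]
Their main result \cite[Theorem~2.1]{DW} concerns $d=1$ and continuous $F$. It states that for $\nu>3/4$ and any $s\in\RR$, the supremum of $nK_s(\FF_n,F)$ minus a version of $C+\nu D$ converges in distribution to the corresponding functional of $\UU$, and that the quantiles converge too. The proof relies on the weighted approximations of \cite{CCHM}, which are univariate.

\subsection{Related work and goals}

We ask three questions. Which corrections are admissible? What happens for $d\ge2$, where $F$ can no longer be transformed into the uniform distribution function? And what can be said for finite $n$?

For multiplicative weights there is a multivariate theory; see Alexander \cite{Alexander} and Einmahl \cite{Einmahl87}. In particular, Einmahl \cite{Einmahl96} found that the standardized empirical process, which corresponds to $s=2$, behaves quite differently for $d\ge2$ than for $d=1$. Additively corrected likelihood ratios have been studied for scan statistics, usually with the smallest sets excluded. Rivera and Walther \cite{RW} prove tightness for intervals containing at least $\log n$ observations. K\"onig, Munk and Werner \cite{KMW} obtain weak limits for exponential families on a grid, for regions with many more than $(\log n)^{12}$ points. K\"ohne and Mies \cite{KM} show that without such restrictions, additive corrections can fail for non-Gaussian data.

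For finite $n$, Talagrand \cite{Talagrand} obtained tail bounds with sharp polynomial factors for unweighted suprema. Variance-dependent univariate bounds are given in \cite{BM,Reeve}. The result closest to ours is in \cite[Section~S.2]{DW}: for $d=1$, $s=1$ and $\nu>1$, the corrected supremum exceeds $r$ with probability $O(e^{-\theta r})$, uniformly in $n$, for any $\theta<1$. We know of no earlier multivariate version of \cite[Theorem~2.1]{DW}.

\subsection{The test statistics in dimension $d$}

A \emph{correction} is a continuous function $\Gamma:(0,1)\to[0,\infty)$ which is non-increasing on $(0,1/2]$ and non-decreasing on $[1/2,1)$. Following \cite{DW}, we let $\Gamma(u,t)$ be the value of $\Gamma$ at the point closest to $1/2$ in the closed interval with endpoints $u$ and $t$. We consider
\begin{align*}
 T_{n,s,\Gamma}&:=\sup_{x:\,0<F(x)<1}\bigl[nK_s(\FF_n(x),F(x))-\Gamma(\FF_n(x),F(x))\bigr],\\
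 S_{n,\Gamma}&:=\sup_{x:\,0<F(x)<1}\bigl[nK(\FF_n(x),F(x))-\Gamma(F(x))\bigr],\\
 T_\Gamma&:=\sup_{x:\,0<F(x)<1}\Bigl[\frac{\UU(x)^2}{2F(x)(1-F(x))}-\Gamma(F(x))\Bigr].
\end{align*}
If $s\le0$, the first supremum is restricted to points with $0<\FF_n(x)<1$. Our basic example is
\[
 C_{d,\nu}(t):=\begin{cases} d\,C(t)+\nu D(t)&\text{if }t\le1/2,\\ C(t)+\nu D(t)&\text{if }t\ge1/2,\end{cases}
\]
with $\nu\ge0$, and for this correction we write $T_{n,s,\nu}$ and $T_\nu$. For $d=1$ these are exactly the statistics of \cite{DW}. For $d\ge2$ the correction is asymmetric, because there are many almost disjoint orthants with a given small probability, whereas the complements of large orthants overlap heavily.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:null} determines all pairs $(s,\nu)$ for which $T_{n,s,\nu}$ converges under a product distribution. It also contains the integral test and the results for arbitrary $F$.
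\item Section~\ref{sec:impl} treats local power and distribution-free confidence bands on $\RR^d$.
\item Sections~\ref{sec:proofs2} and \ref{sec:proofs3} contain the proofs. They use no strong approximation. Its role is taken by one maximal inequality which holds for all sample sizes and at all scales.
\end{itemize}

\section{Limit distributions under the null hypothesis}
\label{sec:null}

We call $F$ a \emph{continuous product} if $F(x)=F_1(x_1)\cdots F_d(x_d)$ with continuous distribution functions $F_i$. In this case the three statistics above have the same distributions as for the uniform distribution on $[0,1]^d$. For $d=1$ the assumption just says that $F$ is continuous. Our main result contains \cite[Theorem~2.1]{DW} together with its converse.

\begin{theorem}
\label{thm:main}
Let $F$ be a continuous product on $\RR^d$, and let $\nu\ge0$, $s\in\RR$. Suppose that
\[
 \nu>\frac{2d+1}{4}\qquad\text{and, if $d\ge2$,}\qquad 1-\frac1d\le s\le1 .
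\]
Then $T_\nu<\infty$ almost surely and $T_{n,s,\nu}\toL T_\nu$. For each $\alpha\in(0,1)$, the $(1-\alpha)$-quantile of $T_{n,s,\nu}$ converges to that of $T_\nu$, which is positive. For all other pairs $(s,\nu)$, $T_{n,s,\nu}\to_p\infty$.
\end{theorem}

The threshold for $\nu$ comes from an integral test. Let
\[
 w(z):=(1+z)^{d-1/2}e^{-z},\qquad
 I_d(\Gamma):=\int_0^1\Bigl(\log\frac et\Bigr)^{d-1}w(\Gamma(t))\,\frac{dt}{t(1-t)} .
\]

\begin{theorem}
\label{thm:test}
Let $F$ be a continuous product on $\RR^d$, and let $\Gamma$ be any correction.

\noindent\textbf{(a)} If $I_d(\Gamma)<\infty$, then $T_\Gamma<\infty$ almost surely, and $T_{n,s,\Gamma}\toL T_\Gamma$ with convergence of all quantiles. This holds for all $s\in\RR$ if $d=1$, and for $1-1/d<s\le1$ if $d\ge2$. Moreover, $P(T_\Gamma>r)/w(r)$ is bounded away from $0$ and $\infty$ for $r\ge0$.

\noindent\textbf{(b)} If $I_d(\Gamma)=\infty$, then $T_\Gamma=\infty$ almost surely, and $T_{n,s,\Gamma}\to_p\infty$ for all $s\in\RR$.
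\end{theorem}

For $d=1$, the criterion for finiteness of $T_\Gamma$ is a form of Kolmogorov's test \cite{Erdos}. Related tests for the Brownian sheet are due to Orey and Pruitt \cite{OP}.

Now let $F$ be arbitrary. Let $\ell(a):=1/(1+e^{-a})$ be the inverse of $\logit(t):=\log(t/(1-t))$. For $j\in\ZZ$ define
\[
 J_j:=[\ell(j-1),\ell(j)],\qquad \XX_j:=\{x:\ell(j-1)\le F(x)<\ell(j)\},\qquad \Gamma_j:=\min_{J_j}\Gamma .
\]
Let $H_j=H_j(F)$ be the smallest positive integer such that there exist $H_j$ Borel sets $B$ with $Q(B)\le5\ell(j)$, and each orthant $O_x$, $x\in\XX_j$, is contained in one of them. These numbers are all we need to know about $F$.

\begin{theorem}
\label{thm:general}
Let $F$ be arbitrary, and let $\Gamma$ be a correction with
\[
 \Sigma(F,\Gamma):=\sum_{j\in\ZZ}H_j\,w(\Gamma_j)<\infty .
\]
Then $T_\Gamma<\infty$ almost surely, and $S_{n,\Gamma}\toL T_\Gamma$ with convergence of all quantiles. With a constant $M$ depending only on $d$,
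\begin{equation}
\label{eq:tail}
 P(S_{n,\Gamma}>r)\le M\,\Sigma(F,\Gamma)\,(1+r)^{d-1/2}e^{-r}\qquad\text{for all } n\ge1,\ r\ge0 .
\end{equation}
\end{theorem}

\begin{proposition}
\label{prop:H}
For $j\ge1$, $H_j=1$. For $j\le0$, with $M$ depending only on $d$,
\[
 H_j\le\begin{cases}M(1+|j|)^{d-1}&\text{if $F$ is a continuous product},\\ M\exp(\lfloor d/2\rfloor\,|j|)&\text{for arbitrary }F.\end{cases}
\]
\end{proposition}

The second bound leads to a correction which suits all distributions at once. For $d\ge2$ let
\[
 C^*_{d,\nu}(t):=\begin{cases}\lfloor d/2\rfloor\log(1/(2t))+2\nu C(t)&\text{if }t\le1/2,\\ C(t)+\nu D(t)&\text{if }t\ge1/2.\end{cases}
\]

\begin{corollary}
\label{cor:universal}
Let $d\ge2$.

\noindent\textbf{(a)} If $\Gamma=C^*_{d,\nu}$ with $\nu>(2d+1)/4$, then $\sup_F\Sigma(F,\Gamma)<\infty$. Hence $S_{n,\Gamma}\toL T_\Gamma$ for every $F$, and \eqref{eq:tail} holds uniformly in $F$.

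\noindent\textbf{(b)} There is a continuous $F$ for which $T_\Gamma=\infty$ almost surely and $S_{n,\Gamma}\to_p\infty$ whenever $\liminf_{t\searrow0}\Gamma(t)/\log(1/t)<\lfloor d/2\rfloor$. If $d=2$, the same is true for $\Gamma=C^*_{2,\nu}$ with $\nu\le5/4$.
\end{corollary}

For $d\ge3$ we do not claim that the second term of $C^*_{d,\nu}$ on $(0,1/2]$ is optimal. All convergence statements above rest on the following inequality.

\begin{theorem}
\label{thm:local}
There is a constant $M$ depending only on $d$ such that for all $F$, $n\ge1$, $j\in\ZZ$ and $z\ge0$,
\[
 P\Bigl(\sup_{x\in\XX_j}nK(\FF_n(x),F(x))>z\Bigr)\le M H_j\,(1+z)^{d-1/2}e^{-z}.
\]
\end{theorem}

\begin{remark}[The role of $s$]
For $d=1$ the limit theorem does not distinguish between the divergences. Theorem~\ref{thm:main} shows that $s=1$ is the only index which is admissible in all dimensions. The proof explains both ends of the range. Indices $s>1$ fail because of a very small orthant containing one observation, the effect behind \cite{Einmahl96}. Indices $s<1-1/d$ fail because there are almost empty orthants with probability about $(d-1)n^{-1}\log\log n$.
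\end{remark}

\begin{remark}[Finite samples]
For $d=1$, \eqref{eq:tail} extends the tail bound of \cite[Section~S.2]{DW} from $\nu>1$ to the full range $\nu>3/4$, and it replaces $e^{-\theta r}$ with $(1+r)^{1/2}e^{-r}$. By Theorem~\ref{thm:test}, neither the range nor the order in $r$ can be improved. In that section of \cite{DW} it is conjectured that an exponential bound for $nK(\FF_n,F)$ on logit intervals of any length $c\ge0$ holds with an extra factor $z^{-1/2}$. For $c=0$ this cannot hold uniformly in $n$, because $P(\FF_n(x)=0)=\exp(-nK(0,F(x)))$. Theorem~\ref{thm:local} recovers the factor on intervals of length one, and this is enough to reach $\nu>3/4$.
\end{remark}

\begin{remark}[Scan statistics]
If $X_i=(\xi_i,1-\xi_i)$ with $\xi_i$ uniform on $[0,1]$, then orthants correspond to intervals. Thus Corollary~\ref{cor:universal} gives the limit distribution of a corrected likelihood ratio scan over all intervals, however short, with the sharp threshold $\nu>5/4$.
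\end{remark}

\section{Statistical implications}
\label{sec:impl}

\subsection{Goodness-of-fit tests}

To test a given $F$, one compares $T_{n,s,\Gamma}$ or $S_{n,\Gamma}$ with its null quantile. The local power result of \cite{DW} carries over to these tests. Suppose that the observations have density $f_n$ and that $Q$ has density $f$ with respect to a measure $\Lambda$, where
\begin{equation}
\label{eq:contig}
 \sqrt n\,(f_n^{1/2}-f^{1/2})\to af^{1/2}/2\quad\text{in }L_2(\Lambda)
\end{equation}
for some $a\in L_2(Q)$. Put $\Psi(x):=\int_{O_x}a\,dQ$, and define $T_\Gamma(\Psi)$ as $T_\Gamma$ with $\UU+\Psi$ in place of $\UU$.

\begin{corollary}
\label{cor:power}
Whenever Theorem~\ref{thm:main}, \ref{thm:test} or \ref{thm:general} asserts that a statistic converges to a finite limit $T_\Gamma$, the same statistic converges in distribution to $T_\Gamma(\Psi)$ under \eqref{eq:contig}.
\end{corollary}

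In particular, the asymptotic power approaches one if a function $a\ne0$ is multiplied by a large constant. So alternatives at distance $n^{-1/2}$ are detected without logarithmic loss.

\subsection{Confidence bands}

Let $d\ge2$, $\nu>(2d+1)/4$ and $\alpha\in(0,1)$. For $\kappa>0$ let $A_n(x)$ and $B_n(x)$ be the infimum and the supremum of
\begin{equation}
\label{eq:accept}
 \bigl\{t\in(0,1): nK(\FF_n(x),t)\le C^*_{d,\nu}(t)+\kappa\bigr\}.
\end{equation}

\begin{corollary}
\label{cor:band}
There are constants $\kappa$ and $M$, depending only on $d,\nu,\alpha$, such that for all $n\ge3$ and all $F$,
\[
 P(A_n\le F\le B_n\ \text{on}\ \RR^d)\ge1-\alpha
\]
and
\[
 B_n-A_n\le M\min\Bigl\{n^{-1/2},\ \sqrt{\gamma_n\FF_n(1-\FF_n)}+\gamma_n\Bigr\}.
\]
Here $\gamma_n:=n^{-1}\log n$ where $\FF_n<1/2$, and $\gamma_n:=n^{-1}\log\log n$ elsewhere.
\end{corollary}

Our proofs do not aim at small constants, so they do not provide a practical value of $\kappa$.

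\section{Proofs for Section~\ref{sec:null}}
\label{sec:proofs2}

In this section, $M$ and $c$ denote positive constants which depend only on $d$ and may change from line to line. By right-continuity, all suprema over the sets $\XX_j$ and their unions may be restricted to $x\in\QQ^d$. We write $N(A)$ for the number of observations in a set $A$. Two known results are used repeatedly.

\begin{fact}[\cite{DW}, Section~S.3]
\label{fact:K}
Let $u,t\in(0,1)$ and $s\in\RR$.

\noindent\textbf{(a)} If $u\ne t$, then $\bigl|\log\bigl(K_s(u,t)/K_2(u,t)\bigr)\bigr|\le|s-2|\,|\logit u-\logit t|$.

\noindent\textbf{(b)} If $K(u,t)\le\gamma$, then $|u-t|\le\sqrt{2\gamma t(1-t)}+\gamma$ and $|u-t|\le\sqrt{2\gamma u(1-u)}+2\gamma$. By continuity this extends to $u\in\{0,1\}$.

\noindent\textbf{(c)} $K(u,t)\le t\phi_1(u/t)/(1-\max\{u,t\})$.
\end{fact}

\begin{fact}[\cite{Kiefer}]
\label{fact:Kiefer}
For all distributions on $\RR^d$, all $n\ge1$ and $r\ge0$, $P(\|\UU_n\|_\infty>r)\le Me^{-r^2}$. In particular, $E\exp(\|\UU_n\|_\infty^2/2)\le M$.
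\end{fact}

\subsection{Proof of Theorem~\ref{thm:local}}

We may assume that $z\ge2$. Fix $j$, and write $J=J_j$, $H=H_j$ and $\tau:=\min_{t\in J}t(1-t)$. Since $\log(t(1-t))$ is $1$-Lipschitz as a function of $\logit t$, we have $\tau\le t(1-t)\le e\tau$ on $J$, and $J$ has length at most $e\tau$. Let $\cA:=\{O_x:x\in\XX_j\cap\QQ^d\}$.

The \emph{width} of a subfamily $\mathcal C\subset\cA$ is $Q(\bigcup\mathcal C\setminus\bigcap\mathcal C)$. We split $\cA$ into subfamilies of small width, called clusters, and show that a cluster costs no more than a single set. This strategy is borrowed from Talagrand \cite{Talagrand}.

\begin{lemma}
\label{lem:cluster}
Let $0<\eps\le1$, and let $J'$ be an interval of length at most $\eps\tau$. The sets $A\in\cA$ with $Q(A)\in J'$ can be split into at most $MH\eps^{1-d}$ clusters of width at most $\eps\tau$.
\end{lemma}

\begin{proof}
First we split $\cA$ into at most $H$ parts such that the members of each part coincide outside a set $B$ with $Q(B)\le M\tau$. For $j\le0$ this is possible by the definition of $H$, because $\ell(j)\le2e\tau$. For $j\ge1$ let $B$ be the union of all complements $O_x^c$, $O_x\in\cA$. For each $i$, the sets $\{y:y_i>x_i\}$ are nested and have probability at most $1-\ell(j-1)\le2e\tau$. Hence $Q(B)\le2ed\tau$.

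Let $\delta:=\eps\tau/(2d)$. Within one part, classify the orthants $O_x$ with $F(x)\in J'$ by the integers
\[
 \lfloor F(x)/\delta\rfloor\qquad\text{and}\qquad\bigl\lfloor Q(B\cap\{y:y_i\le x_i\})/\delta\bigr\rfloor,\quad 1\le i<d .
\]
This gives at most $(2d+1)(M/\eps)^{d-1}$ classes. Fix one class. Let $B'$ be the set of all $y\in B$ such that for some $i<d$, the inequality $y_i\le x_i$ holds for some but not all of its members $O_x$. Then $Q(B')\le(d-1)\delta$. The sets $O_x\setminus B'$ in this class are nested, since they increase with $x_d$, and their probabilities lie in an interval of length $d\delta$. So the class has width at most $(2d-1)\delta\le\eps\tau$.
\end{proof}

Lemma~\ref{lem:cluster} and Fact~\ref{fact:Kiefer} remain true for complements of orthants, with $1-J$ in place of $J$ and the same $\tau$. Moreover, $K(u,t)=K(1-u,1-t)$. So from now on $\cA$ is either of the two families, $J$ is the corresponding interval, and it suffices to show that
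\begin{equation}
\label{eq:goal}
 P(\mathcal E)\le MHz^{d-1/2}e^{-z},
\end{equation}
where $\mathcal E$ is the event that $N(A)>nQ(A)$ and $nK(N(A)/n,Q(A))\ge z$ for some $A\in\cA$.

\begin{lemma}
\label{lem:binom}
Let $0<t<u<1$, $\lambda:=\logit u-\logit t$ and $Y\sim\Bin(n,t)$. Then $K(u,t)\le(u-t)\lambda$, and for all $y\in\RR$,
\[
 P(Y\ge nu-y)\le\frac{M\exp(-nK(u,t)+\lambda y)}{(1-e^{-\lambda})\sqrt{1+nu(1-u)}} .
\]
\end{lemma}

\begin{proof}
The first claim follows from $K(u,t)+K(t,u)=(u-t)\lambda$. If $Y'\sim\Bin(n,u)$, then
\[
 P(Y=k)=P(Y'=k)\exp\bigl(-nK(u,t)-\lambda(k-nu)\bigr).
\]
Now use the standard bound $P(Y'=k)\le M(1+nu(1-u))^{-1/2}$ and sum a geometric series.
\end{proof}

We treat the Gaussian range $n\tau\ge100z$ and the Poisson range $n\tau<100z$ separately.

\begin{lemma}
\label{lem:gauss.range}
Inequality \eqref{eq:goal} holds if $n\tau\ge100z$.
\end{lemma}

\begin{proof}
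Cut $J$ into at most $Mz$ intervals of length at most $\tau/z$. By Lemma~\ref{lem:cluster}, $\cA$ splits into at most $MHz^d$ clusters of width at most $\tau/z$. It suffices to show that one cluster $\mathcal C$ contributes at most $Mz^{-1/2}e^{-z}$ to $P(\mathcal E)$. Let
\[
 A_0:=\textstyle\bigcap\mathcal C,\quad \Delta:=\bigcup\mathcal C\setminus A_0,\quad p:=Q(A_0),\quad\delta:=Q(\Delta),\quad h:=\sqrt{n\tau/z}\ge10 .
\]
Note that $n\delta\le h^2$ and $\delta\le\tau/2$.

\emph{Step 1: linearization.} The interval $[p,p+\delta]$ meets $J$, so $\tau/2\le t(1-t)\le4\tau$ for all $t$ in it. For such $t$, Fact~\ref{fact:K}(b) shows that $nK(u,t)\le z$ implies
\[
 |u-t|\le\tau(\sqrt8/h+1/h^2)\le3\tau/h<1-t .
\]
Hence there is a unique $u(t)\in(t,1)$ with $nK(u(t),t)=z$. It satisfies $u(t)-t\le3\tau/h$, and $v(1-v)\ge\tau/5$ for $v\in[t,u(t)]$. By the mean value theorem, $\lambda(t):=\logit u(t)-\logit t$ equals $(u(t)-t)/[v(1-v)]$ for one such $v$. Together with $z\le n(u(t)-t)\lambda(t)$ this yields
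\[
 1/(3h)\le\lambda(t)\le15/h .
\]
Implicit differentiation gives
\[
 u'(t)=\frac{u(t)-t}{\lambda(t)\,t(1-t)}=\frac{v(1-v)}{t(1-t)}\ge1-\frac6h .
\]
For $A\in\mathcal C$ we have $Q(A)=p+Q(A\cap\Delta)$, and therefore $nu(Q(A))\ge nu(p)+nQ(A\cap\Delta)-6h$. So if $N(A)\ge nu(Q(A))$ for some $A\in\mathcal C$, then
\begin{equation}
\label{eq:lin}
 N(A_0)+R\ge nu(p)-6h,\qquad R:=\sup_{A\in\mathcal C}\bigl(N(A\cap\Delta)-nQ(A\cap\Delta)\bigr)^+ .
\end{equation}

\emph{Step 2: the remainder $R$.} Given $N(\Delta)$, the observations in $\Delta$ form a sample from $Q(\cdot\,|\,\Delta)$. Let $W$ be the supremum norm of its empirical process, with $W:=0$ if $N(\Delta)=0$. Then $R\le N(\Delta)^{1/2}W+|N(\Delta)-n\delta|$. With $a:=16/h\le1.6$ we get
\[
 aR\le W^2/2+a^2N(\Delta)/2+a|N(\Delta)-n\delta| .
\]
We apply Fact~\ref{fact:Kiefer} conditionally and use $Ee^{bN(\Delta)}\le\exp(n\delta(e^b-1))$ for $b\in\RR$. This gives
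\[
 Ee^{aR}\le M\sum_{\pm}\exp\bigl(n\delta(e^{a^2/2\pm a}-1\mp a)\bigr)\le M\exp(Ma^2n\delta).
\]
Since $a^2n\delta\le256$, we conclude that $P(R\ge ih)\le Me^{-16i}$ for $i\ge0$.

\emph{Step 3: decoupling.} Given $N(A_0)=k$, the variable $R$ is a function of $n-k$ independent points with distribution $Q(\cdot\,|\,A_0^c)$, and it does not decrease when a point is added. Thus $P(R\ge ih\,|\,N(A_0)=k)$ is non-increasing in $k$. By Chebyshev's association inequality, the events $\{R\ge ih\}$ and $\{N(A_0)\ge y\}$ are non-positively correlated for every $y$. We split \eqref{eq:lin} according to $ih\le R<(i+1)h$ and apply Lemma~\ref{lem:binom}. The probability of \eqref{eq:lin} is at most
\[
 \sum_{i\ge0}P(R\ge ih)\,P\bigl(N(A_0)\ge nu(p)-(i+7)h\bigr)
 \le M\sum_{i\ge0}e^{-16i}\,e^{-z+15(i+7)}\frac{h}{\sqrt{n\tau}} .
\]
As $h/\sqrt{n\tau}=z^{-1/2}$, this is at most $Mz^{-1/2}e^{-z}$.
\end{proof}

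In the Poisson range a single set need not gain the factor $z^{-1/2}$. We obtain it by summing over the possible counts, with a cluster width adapted to each count.

\begin{lemma}
\label{lem:poisson.range}
Inequality \eqref{eq:goal} holds if $n\tau<100z$.
\end{lemma}

\begin{proof}
Write $J=[t_*,t^*]$. Consider the integers $k\in(nt_*,n]$ with $nK(k/n,t_*)\ge z$. For each of them let $t_k$ be the largest $t\in J$ with $t<k/n$ and $nK(k/n,t)\ge z$. Then $\mathcal E$ is contained in the union of the events
\[
 \mathcal E_k:=\{N(A)\ge k\ \text{for some}\ A\in\cA\ \text{with}\ Q(A)\le t_k\}.
\]
Let $k^*:=\lceil nt^*+25z\rceil$. If $k^*\le k\le n$, then $t_k=t^*$ by Fact~\ref{fact:K}(b), so $\mathcal E_k\subset\mathcal E_{k^*}$. Hence we only need $k\le k^*$. Since $k^*-nt_*\le100ez+25z+1\le300z$, there are at most $300z+1$ such integers. Fix one of them, and put
\[
 \mu:=k-nt_k\in(0,300z],\qquad G(t):=P(Y_t\ge k)\quad\text{with }Y_t\sim\Bin(n,t).
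\]

If $k<n$, then $\lambda:=\logit(k/n)-\logit t_k\ge z/\mu\ge1/300$ by Lemma~\ref{lem:binom}, and a direct calculation gives $k(1-t_k)=\mu/(1-e^{-\lambda})$. With the tail bound of the same lemma we obtain
\begin{equation}
\label{eq:Gtk}
 k(1-t_k)\le M\mu,\qquad G(t_k)\le Me^{-z}(1+\min\{k,n-k\})^{-1/2}.
\end{equation}
For $k=n$ both bounds are immediate, because $G(t)=e^{-nK(1,t)}$. Next, the identities
\[
 t(1-t)G'(t)=E\bigl[(Y_t-nt)1_{[Y_t\ge k]}\bigr]=k(1-t)P(Y_t=k)
\]
show that $k-nt\le t(1-t)(\log G)'(t)\le k(1-t)$. Let $\eps:=1/(2+\mu)$. Then $(\log G)'\ge\mu/(e\tau)$ on $[t_*,t_k]$, and $(\log G)'\le M\mu/\tau$ on $[t_k,t_k+\eps\tau]$, where $t(1-t)\ge\tau/2$. As $\mu\eps\le1$, it follows that
\begin{equation}
\label{eq:decay}
 G\bigl(t_k-(i-1)\eps\tau\bigr)\le MG(t_k)\exp(-i\mu\eps/e)
\end{equation}
for all integers $i\ge0$ with $t_k-i\eps\tau\ge t_*$.

For each such $i$, apply Lemma~\ref{lem:cluster} to the interval $[t_k-(i+1)\eps\tau,\,t_k-i\eps\tau]$. The union of any resulting cluster has probability at most $t_k-(i-1)\eps\tau$, and on $\mathcal E_k$ one of these unions contains at least $k$ observations. The sum of $\exp(-i\mu\eps/e)$ over the relevant $i$ is bounded: if $\mu\le1$, then $i\le e/\eps\le3e$, and otherwise $\mu\eps\ge1/3$. So \eqref{eq:Gtk} and \eqref{eq:decay} give
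\[
 P(\mathcal E_k)\le MH(2+\mu)^{d-1}G(t_k)\le MHz^{d-1}e^{-z}(1+\min\{k,n-k\})^{-1/2}.
\]
The sum of the last factor over at most $300z+1$ distinct integers in $[0,n]$ is at most $M\sqrt z$.
\end{proof}

This completes the proof of Theorem~\ref{thm:local}. Since $1+(g+r)^+\le(1+g)(1+r^+)$, the theorem implies that for $g\ge0$ and $r\in\RR$,
\begin{equation}
\label{eq:shift}
 P\Bigl(\sup_{\XX_j}nK(\FF_n,F)>g+r\Bigr)\le MH_j\,w(g)\,(1+r^+)^{d-1/2}e^{-r}.
\end{equation}
(For $g+r<0$ this is trivial.)

\subsection{Proofs of Theorem~\ref{thm:general}, Proposition~\ref{prop:H} and Corollary~\ref{cor:universal}}

Let $V_n$ stand for $T_{n,s,\Gamma}$ or $S_{n,\Gamma}$. Let $V_n^{\le k}$ and $V_n^{>k}$ be the same supremum restricted to the union of the sets $\XX_j$ with $|j|\le k$ and $|j|>k$, respectively. Define $T_\Gamma^{\le k}$ likewise.

\begin{lemma}
\label{lem:reduce}
For all $r\in\RR$, $\liminf_nP(V_n>r)\ge P(T_\Gamma>r)$. If $T_\Gamma<\infty$ almost surely and
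\begin{equation}
\label{eq:negl}
 \lim_{k\to\infty}\limsup_{n\to\infty}P(V_n^{>k}>r)=0\qquad\text{for all }r\in\RR,
\end{equation}
then $V_n\toL T_\Gamma$, and all quantiles converge.
\end{lemma}

\begin{proof}
On $\bigcup_{|j|\le k}\XX_j$ the function $F$ is bounded away from $0$ and $1$. By Fact~\ref{fact:K}(a), we have $nK_s(\FF_n,F)=\UU_n^2/[2F(1-F)]+o_p(1)$ uniformly on this set, and also $\Gamma(\FF_n,F)=\Gamma(F)+o_p(1)$. Hence $V_n^{\le k}\toL T_\Gamma^{\le k}$. Since $T_\Gamma^{\le k}\nearrow T_\Gamma$ as $k\to\infty$, the first claim follows. Under \eqref{eq:negl} we also get $\limsup_nP(V_n\ge r)\le P(T_\Gamma\ge r)$, so $V_n\toL T_\Gamma$.

For the quantiles we use log-concavity, as in \cite{DW}. The variable $T_\Gamma$ is a convex function of $\UU$, and Gaussian measures are log-concave \cite{Borell}. Thus $r\mapsto P(T_\Gamma\le r)$ is log-concave. This function is smaller than one everywhere and tends to one, so it is strictly increasing wherever it is positive. Therefore all quantiles of $T_\Gamma$ are unique, which implies their convergence.
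\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Summing \eqref{eq:shift} with $g=\Gamma_j$ over all $j$ gives \eqref{eq:tail}, and summing over $|j|>k$ gives \eqref{eq:negl}. By the first part of Lemma~\ref{lem:reduce}, $T_\Gamma$ satisfies the bound \eqref{eq:tail} as well, so it is finite. The second part completes the proof.
\end{proof}

The general bound in Proposition~\ref{prop:H} uses a result from computational geometry.

\begin{fact}[Shallow cutting lemma, \cite{Matousek}]
\label{fact:cut}
Consider $m$ hyperplanes in general position in $\RR^d$, $d\ge2$, and let $0\le k\le m$, $1\le r\le m$. The set of points lying above at most $k$ of the hyperplanes can be covered by at most $Mr^{\lfloor d/2\rfloor}(1+kr/m)^{\lceil d/2\rceil}$ closed, possibly unbounded, $d$-dimensional simplices, such that the interior of each simplex meets at most $m/r$ of the hyperplanes.
\end{fact}

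\begin{proof}[Proof of Proposition~\ref{prop:H}]
Let $t:=\ell(j)$. If $t\ge1/5$, the set $B=\RR^d$ shows that $H_j=1$. So let $t<1/5$.

For a continuous product we may work with the uniform distribution and $x\in(0,1]^d$, taking preimages under $y\mapsto(F_i(y_i))_i$ afterwards. For $x\in\XX_j$, round each $-\log x_i$ down to a multiple of $1/d$. This gives a larger orthant with probability at most $et$. The rounded numbers are nonnegative, and their sum lies within distance one of $\log(1/t)$. So there are at most $M(1+|j|)^{d-1}$ such orthants.

Now let $F$ be arbitrary, with marginal distribution functions $F_i$. For $d=1$, the union of all $O_x$, $x\in\XX_j$, shows that $H_j=1$. Let $d\ge2$. For each $i$, group the half-lines $(-\infty,a]$ by the value of $\lfloor dF_i(a)/t\rfloor$, and take the union of each group. This gives a finite chain $I_{i,1}\subset I_{i,2}\subset\cdots$ ending with $\RR$. Let $\mathcal G$ be the finite family of all products $G=\prod_iI_{i,g_i}$ with $Q(G)\le2t$. Every $O_x$, $x\in\XX_j$, is contained in a member of $\mathcal G$. By the law of large numbers, there are $m\ge1/t$ points whose empirical distribution differs from $Q$ by at most $t$ on every union of members of $\mathcal G$.

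We pass from orthants to half-spaces by an exponential change of coordinates, a standard device (see e.g.\ \cite{PT}). For a point $y$ let $r_i(y):=\min\{g:y_i\in I_{i,g}\}$. The sum $\sum_i(2d)^{r_i(y)-g_i}$ is at most $d$ if $y\in G$, and at least $2d$ otherwise. So the point $v_G:=(-(2d)^{-g_i})_{i=1}^d$ lies strictly above the hyperplane
\[
 \Bigl\{v:\sum_i(2d)^{r_i(y)}v_i=-d-1/2\Bigr\}
\]
if $y\in G$, and strictly below it otherwise. A small perturbation puts the hyperplanes of our $m$ points in general position without changing these relations.

Each $v_G$ lies above at most $3tm$ hyperplanes. By Fact~\ref{fact:cut} with $k=\lfloor3tm\rfloor$ and $r=1/t$, the points $v_G$ are covered by at most $Mt^{-\lfloor d/2\rfloor}$ simplices. For one simplex, let $B$ be the union of all $G$ with $v_G$ in it. A hyperplane which separates two of these points $v_G$ meets the interior of the simplex. Hence $B$ contains at most $3tm+tm$ of the $m$ points, and $Q(B)\le5t$. Finally, $1/t\le2e^{|j|}$.
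\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
For $\Gamma=C^*_{d,\nu}$, Proposition~\ref{prop:H} shows that uniformly in $F$, the term $H_jw(\Gamma_j)$ is $O(|j|^{d-1/2-2\nu})$ as $j\to-\infty$ and $O(j^{-1}(\log j)^{d-1/2-2\nu})$ as $j\to\infty$. This proves (a).

For (b) let $m:=\lfloor d/2\rfloor$, let $\xi$ be uniform on $[0,1)$, and put $I_i:=[(i-1)/m,i/m)$. If $\xi\in I_i$, let the coordinates $2i-1$ and $2i$ of $X$ be $\xi$ and $1-\xi$, and let all other coordinates be $\xi-1$. Then $F$ is continuous. For intervals $[a_i,a_i+h]\subset I_i$ consider
\[
 x=(a_1+h,\,1-a_1,\,\dots,\,a_m+h,\,1-a_m),
\]
with a zero appended if $d$ is odd. Then $X\le x$ if and only if $\xi\in\bigcup_i[a_i,a_i+h]$. So $F(x)=mh$, and with a Brownian motion $\WW$ we may write
\[
 \UU(x)=\sum_{i=1}^m\bigl(\WW(a_i+h)-\WW(a_i)\bigr)-mh\WW(1).
\]
Each $I_i$ contains about $1/(mh)$ non-overlapping intervals of length $h$. As $h\searrow0$, the largest of the corresponding independent increments is $(1+o_p(1))\sqrt{2h\log(1/h)}$. Thus $T_\Gamma\ge(m+o_p(1))\log(1/h)-\Gamma(mh)$, and $T_\Gamma=\infty$ almost surely under the first condition in (b).

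Now let $d=2$ and $\nu\le5/4$. The theorem of Chung, Erd\H{o}s and Sirao \cite{CES} states that if $g$ is positive, continuous and non-decreasing with $\int^\infty g(v)^{3/2}e^{-g(v)}dv=\infty$, then almost surely there are arbitrarily short intervals $[a,a+h]\subset[0,1]$ with $(\WW(a+h)-\WW(a))^2/(2h)>g(1/h)$. We apply it with $g(v)=\log v+\frac52\log\log v+\log\log\log v$ for large $v$. The drift $h\WW(1)$ changes the left side of the last inequality by $o(1)$, and $g(1/h)-C^*_{2,\nu}(h)\to\infty$ as $h\searrow0$. So again $T_\Gamma=\infty$. In both cases Lemma~\ref{lem:reduce} gives $S_{n,\Gamma}\to_p\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

From now on $Q$ is the uniform distribution on $[0,1]^d$. We abbreviate $L_2:=\log\log n$ and $L_3:=\log L_2$. Note that $w(g')\le Mw(g)$ for $0\le g\le g'$, and that $\max_{J_j}\Gamma$ equals $\Gamma_{j-1}$ for $j\le0$ and $\Gamma_{j+1}$ for $j\ge1$. Substituting $t=\ell(a)$, we see that $I_d(\Gamma)<\infty$ if and only if
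\begin{equation}
\label{eq:series}
 \sum_{j\le0}(1+|j|)^{d-1}w(\Gamma_j)+\sum_{j\ge1}w(\Gamma_j)<\infty .
\end{equation}
With $\eta_n:=n^{-1}\log n$ we divide $\{0<F<1\}$ into the \emph{bulk} $\{\eta_n\le F\le1-\eta_n\}$ and the two \emph{edges}
\[
 \mathcal Y_n^-:=\{0<F<\eta_n\},\qquad\mathcal Y_n^+:=\{1-\eta_n<F<1\}.
\]
For $s\le0$, suprema of $K_s$ are always restricted to $\{0<\FF_n<1\}$.

\begin{lemma}
\label{lem:bulk}
Suppose that $I_d(\Gamma)<\infty$ and
\begin{equation}
\label{eq:edges}
 \sup_{\mathcal Y_n^-}nK_s(\FF_n,F)-\Gamma(2\eta_n)\to_p-\infty,\qquad
 \sup_{\mathcal Y_n^+}nK_s(\FF_n,F)-\Gamma(1-2\eta_n)\to_p-\infty .
\end{equation}
Then $T_\Gamma<\infty$ almost surely, and \eqref{eq:negl} holds for $V_n=T_{n,s,\Gamma}$.
\end{lemma}

\begin{proof}
Finiteness follows from \eqref{eq:series}, Proposition~\ref{prop:H} and Theorem~\ref{thm:general}. The bulk meets $O(\log n)$ sets $\XX_j$, each with $H_j=O((\log n)^{d-1})$. So by Theorem~\ref{thm:local}, $nK(\FF_n,F)=O_p(L_2)$ uniformly on the bulk. By Fact~\ref{fact:K}(b), the ratio $|\FF_n-F|/[F(1-F)]$, and hence also $|\logit\FF_n-\logit F|$, is uniformly $O_p(\sqrt{L_2/\log n})$ there. Fact~\ref{fact:K}(a) now gives $nK_s(\FF_n,F)=nK(\FF_n,F)+o_p(1)$ uniformly on the bulk.

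With probability tending to one, $\Gamma(\FF_n,F)\ge g_j:=\min\{\Gamma_{j-1},\Gamma_j,\Gamma_{j+1}\}$ on the intersection of the bulk with $\XX_j$, for all $j$. By \eqref{eq:series}, $\sum_jH_jw(g_j)<\infty$. So \eqref{eq:shift} shows that the contribution of the bulk satisfies \eqref{eq:negl}.

For each $x\in\mathcal Y_n^-$ there is an $x'\ge x$ with $F(x')=\eta_n$. Therefore, with probability tending to one, $\FF_n\le2\eta_n$ and $\Gamma(\FF_n,F)\ge\Gamma(2\eta_n)$ on $\mathcal Y_n^-$. In the same way, $\Gamma(\FF_n,F)\ge\Gamma(1-2\eta_n)$ on $\mathcal Y_n^+$. By \eqref{eq:edges}, the contribution of the edges tends to $-\infty$ in probability.
\end{proof}

Since $-\log F(X_1)$ has a gamma distribution with shape parameter $d$,
\begin{equation}
\label{eq:gamma}
 P(F(X_1)\le t)\sim t(\log(1/t))^{d-1}/(d-1)!\qquad\text{as }t\searrow0 .
\end{equation}

\begin{lemma}
\label{lem:edge}
With probability tending to one,
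\[
 \sup_{\mathcal Y_n^-}nK(\FF_n,F)\le(d-1)L_2+(d+1)L_3,\qquad\sup_{\mathcal Y_n^+}nK(\FF_n,F)\le2L_3 .
\]
\end{lemma}

\begin{proof}
Let $\eta_n':=n^{-1}(\log n)^{-d}$. With probability tending to one, $F(X_i)>\eta_n'$ for all $i$, by \eqref{eq:gamma}, and no coordinate of an observation exceeds $1-\eta_n'$. Then $\FF_n=0$ on $\{F\le\eta_n'\}$ and $\FF_n=1$ on $\{F\ge1-\eta_n'\}$. On both sets, $nK(\FF_n,F)\le-n\log(1-\eta_n')\to0$.

The rest of each edge meets $O(L_2)$ sets $\XX_j$, with $H_j=O(e^{(d-1)L_2})$ for $\mathcal Y_n^-$ and $H_j=1$ for $\mathcal Y_n^+$. By Theorem~\ref{thm:local}, the two bounds fail there with probabilities $O(L_2^{-1/2})$ and $O(L_3^{d}/L_2)$, respectively.
\end{proof}

To pass from $K$ to $K_s$, let $0<s<1$, $a:=1-s$ and $\psi(y):=e^y-1-y\ge0$. For $u,t\in(0,1)$ we have $sK_s(u,t)=\bigl(1-u^st^a-(1-u)^s(1-t)^a\bigr)/a$, and therefore
\begin{equation}
\label{eq:gap}
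 K(u,t)-sK_s(u,t)=\frac ua\,\psi\Bigl(a\log\frac tu\Bigr)+\frac{1-u}a\,\psi\Bigl(a\log\frac{1-t}{1-u}\Bigr).
\end{equation}
In particular, $K_s\le K/s$ for $0<s\le1$. By continuity this includes $u\in\{0,1\}$.

\begin{proof}[Proof of the convergence in Theorem~\ref{thm:test}(a)]
By Lemmas~\ref{lem:reduce} and \ref{lem:bulk} it suffices to verify \eqref{eq:edges}. Monotonicity of $\Gamma$ and \eqref{eq:series} imply that $|j|^de^{-\Gamma_j}$ is bounded for $j\le0$ and $je^{-\Gamma_j}$ is bounded for $j\ge1$. Hence
\[
 \Gamma(2\eta_n)\ge dL_2-O(1),\qquad\Gamma(1-2\eta_n)\ge L_2-O(1).
\]
If $1-1/d<s\le1$, then $(d-1)/s<d$, so \eqref{eq:edges} follows from Lemma~\ref{lem:edge} and $K_s\le K/s$.

For $d=1$ and arbitrary $s$ we argue as in \cite{DW}. By the linear bounds for the uniform empirical distribution function \cite[Chapter~10]{SW}, $|\logit\FF_n-\logit F|=O_p(1)$ uniformly on $\{0<\FF_n<1\}$. So $K_s(\FF_n,F)\le O_p(1)K(\FF_n,F)$ there, by Fact~\ref{fact:K}(a). If $s>0$, then $nK_s(\FF_n,F)=O_p(1)$ uniformly on $\{\FF_n=0\}$, because $K_s(0,t)\sim t/s$ as $t\searrow0$ and $\min_iX_i=O_p(1/n)$. The set $\{\FF_n=1\}$ is symmetric. Thus both suprema in \eqref{eq:edges} are $O_p(L_3)$.
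\end{proof}

The remaining claims need lower bounds for $Z(x):=\UU(x)/\sqrt{F(x)(1-F(x))}$. We use the classical second moment method, as in \cite{CES,OP}. Consider two sets $A,A'$ with probabilities $0<p\le p'<1$, and let $q:=Q(A\cap A')$. The correlation of their indicators satisfies
\begin{equation}
\label{eq:corr}
 \frac{q-pp'}{\sqrt{p(1-p)p'(1-p')}}\le\frac q{\sqrt{pp'}}\le\min\Bigl\{\sqrt{p/p'},\ \exp\Bigl(-\frac{Q(A\triangle A')}{2p'}\Bigr)\Bigr\}.
\end{equation}
The first inequality holds because $q\le p$ and $1-\sqrt{(1-p)(1-p')}\le p'$. The exponential bound follows from $q^2/(pp')=(1-Q(A\setminus A')/p)(1-Q(A'\setminus A)/p')$.

We parametrize $x$ by points $y$ in unit cubes $b+[0,1)^d$, in one of two ways:
\begin{itemize}
\item[(L)] $x_i=e^{-y_i}$, with $b\in\{1,2,\dots\}^d$;
\item[(U)] $x_i=1-e^{-y_i}$, with $b=(j,\dots,j)$ for an integer $j\ge2d$.
\end{itemize}
Let $\varrho(y,y')$ be the correlation of the corresponding values of $Z$, and let $\|\cdot\|$ be the $\ell_1$-norm. In both cases, for $y$ in cube $b$ and $y'$ in cube $b'$,
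\begin{equation}
\label{eq:mix}
 \varrho(y,y')\le e^{-c\|y-y'\|}\quad\text{if }b=b',\qquad\varrho(y,y')\le Me^{-c\|b-b'\|}\quad\text{if }b\ne b'.
\end{equation}
Indeed, in case (L) the middle term of \eqref{eq:corr} for the two orthants equals $e^{-\|y-y'\|/2}$. In case (U) we apply \eqref{eq:corr} to their complements. In cube $(j,\dots,j)$ these have probabilities in $[e^{-j-1},de^{-j}]$, and $Q(A\triangle A')\ge2^{1-d}\max_i|x_i-x_i'|\ge ce^{-j}\|y-y'\|$.

\begin{lemma}
\label{lem:second}
Consider (L) or (U), let $Z_b$ be the supremum of $Z^2/2$ over cube $b$, and let $g_b\ge1$. Then $P(Z_b>g_b)\ge c\,w(g_b)$. If $g_b\to\infty$ as $\|b\|\to\infty$ and $\sum_bw(g_b)=\infty$, then almost surely $Z_b>g_b$ for some $b$.
\end{lemma}

\begin{proof}
Put a grid of $\lceil g_b\rceil^d$ points with mesh $1/\lceil g_b\rceil$ in cube $b$. Let $Y_b$ be the number of grid points at which $Z>\sqrt{2g_b}$. Then $\mu_b:=EY_b\ge c\,w(g_b)$.

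Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail function. Consider standard Gaussian variables $Z,Z'$ with correlation $\varrho$, and let $a=\sqrt{2g}$. Since $\bar\Phi(a)e^{a^2/2}$ is decreasing,
\[
 P(Z>a,Z'>a)\le\bar\Phi\bigl(a\sqrt{2/(1+\varrho)}\bigr)\le\bar\Phi(a)e^{-g(1-\varrho)/2}.
\]
By \eqref{eq:mix}, $1-\varrho(y,y')\ge c\|y-y'\|$ within a cube. Summing over the grid gives $EY_b^2\le M\mu_b$. The first claim follows from $P(Y_b>0)\ge\mu_b^2/EY_b^2$.

For the second claim let $k$ be a large integer. We restrict $b$ to one residue class modulo $k\ZZ^d$ and drop finitely many cubes. In this way we can keep $\sum_b\mu_b=\infty$ and ensure that $g_b\ge k$ and that correlations between different cubes are at most $1/2$. Let $b\ne b'$ with $g:=g_b\ge g':=g_{b'}$, and put $a=\sqrt{2g}$, $a'=\sqrt{2g'}$.

Suppose that $\|b-b'\|\le g$. As $\mathrm{Var}(Z+Z')\le3$,
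\[
 P(Z>a,Z'>a')\le e^{-(a+a')^2/6}\le e^{-g'-g/3}.
\]
Hence $EY_bY_{b'}\le Mg^{2d}e^{-g'-g/3}\le Me^{-\|b-b'\|/4}\mu_{b'}$.

Suppose that $\|b-b'\|>g$. Then $\varrho\le Me^{-cg}$. The derivative of $P(Z>a,Z'>a')$ with respect to $\varrho$ is the joint density at $(a,a')$. This density is positive, and for $0\le\varrho\le1/2$ it is at most
\[
 2\varphi(a)\varphi(a')e^{\varrho aa'}\le Mg\,e^{2\varrho g}\,\bar\Phi(a)\bar\Phi(a').
\]
Hence $EY_bY_{b'}\le(1+Mge^{-cg})\mu_b\mu_{b'}\le(1+\eps_k)\mu_b\mu_{b'}$, where $\eps_k\to0$ as $k\to\infty$.

So any finite sum $Y$ of these $Y_b$ satisfies $EY^2\le M\,EY+(1+\eps_k)(EY)^2$. Letting $EY\to\infty$ shows that some $Y_b$ is positive with probability at least $1/(1+\eps_k)$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{thm:test}]
On cube $b$ we have $\Gamma(F)\le\gamma_b$, where $\gamma_b:=\Gamma_{-\|b\|-d}$ in case (L) and $\gamma_b:=\Gamma_{j+2}$ in case (U). The upper bound for $P(T_\Gamma>r)/w(r)$ in (a) was obtained in the proof of Theorem~\ref{thm:general}. The lower bound follows from Lemma~\ref{lem:second} for one fixed cube and $g_b=\gamma_b+r+1$.

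Now let $I_d(\Gamma)=\infty$. Then one of the two series in \eqref{eq:series} diverges. In case (L) there are $\binom{j-1}{d-1}$ cubes with $\|b\|=j$. So $\sum_bw(\gamma_b)=\infty$ for (L) or for (U). By monotonicity, $\gamma_b$ either tends to infinity or is bounded. For $r\ge1$ put $g_b:=\gamma_b+r$ in the first case and $g_b:=\gamma_b+r+\log\|b\|$ in the second. In both cases Lemma~\ref{lem:second} applies and gives $T_\Gamma>r$ almost surely. Thus $T_\Gamma=\infty$, and Lemma~\ref{lem:reduce} yields $T_{n,s,\Gamma}\to_p\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $\Gamma=C_{d,\nu}$, the terms of both series in \eqref{eq:series} are of exact order $|j|^{-1}(\log|j|)^{d-1/2-2\nu}$. So $I_d(C_{d,\nu})<\infty$ if and only if $\nu>(2d+1)/4$. The quantiles of $T_\nu$ are positive, because $T_\nu\ge2\UU(x)^2>0$ almost surely if $F(x)=1/2$. In view of Theorem~\ref{thm:test}, it remains to consider $d\ge2$ and $\nu>(2d+1)/4$, and to prove convergence for $s=1-1/d$ and divergence for $s\notin[1-1/d,1]$. This requires bounds for empty orthants, that is, orthants without observations.

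\begin{lemma}
\label{lem:empty}
Let $d\ge2$.

\noindent\textbf{(a)} $n\sup\{F(x):\FF_n(x)=0\}\le(d-1)(L_2+L_3)+O_p(1)$.

\noindent\textbf{(b)} Let $0<\theta<d-1$. With probability tending to one, there is an $x$ with $\FF_n(x)=1/n$ and $\theta L_2\le nF(x)<n$.
\end{lemma}

\begin{proof}
Write $x_i=e^{-y_i}$ with $y_i\ge0$.

(a) Let $1\le z<n$. If the left side exceeds $z$, there is an empty orthant with $\sum_iy_i=\log(n/z)$. Rounding each $y_i$ up to a multiple of $1/z$ gives an empty orthant with probability at least $(z/n)e^{-d/z}\ge(z-d)/n$. There are at most $(d+1)(2+z\log n)^{d-1}$ rounded vectors, and each of the corresponding orthants is empty with probability at most $e^{d-z}$. For $z=(d-1)(L_2+L_3)+r$ with fixed $r$, the product of these two bounds is eventually at most $Me^{-r}$.

(b) Let $z:=\theta L_2$ and $t:=z/n$. Consider all $y$ with $\sum_iy_i=\log(1/t)$ and $y_1,\dots,y_{d-1}\in L_2\ZZ$. This gives at least $c(\log n/L_2)^{d-1}$ orthants with probability $t$, and the intersection of any two has probability $te^{-\|y-y'\|/2}\le te^{-L_2}$. Each is empty with probability $q:=(1-t)^n\sim(\log n)^{-\theta}$. Any two are both empty with probability at most $\exp(-2z+ze^{-L_2})\sim q^2$. The expected number of empty ones tends to infinity, so by Chebyshev's inequality one of them is empty with probability tending to one.

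Move its corner along the segment to $(1,\dots,1)$ until the first observation enters. Almost surely, on each of the finitely many possible segments, the observations enter one at a time and before the endpoint. This gives the required point $x$.
\end{proof}

\paragraph{Convergence for $s=1-1/d$.}
Again it suffices to verify \eqref{eq:edges}. For $\mathcal Y_n^+$ this follows from Lemma~\ref{lem:edge} and $K_s\le K/s$. Since $C_{d,\nu}(2\eta_n)=dL_2+2\nu L_3+o(1)$ and $2\nu>d$, it remains to show that
\begin{equation}
\label{eq:endpoint}
 \sup_{\mathcal Y_n^-}nK_s(\FF_n,F)\le d(L_2+L_3)+O_p(1).
\end{equation}
At points of $\mathcal Y_n^-$ with $\FF_n=0$ we have $nK_s(0,F)\le-n\log(1-F)/s=(nF+o(1))/s$. As $(d-1)/s=d$, Lemma~\ref{lem:empty}(a) gives the required bound for these points.

Now consider $x\in\mathcal Y_n^-$ with $u:=\FF_n(x)=k/n$, $k\ge1$, and let $t:=F(x)$, $y:=\log(t/u)$, $a:=1/d$. We may assume that $n$ is large, that $\FF_n\le2\eta_n\le1/2$ on $\mathcal Y_n^-$, and that the bounds of Lemma~\ref{lem:edge} hold. By Fact~\ref{fact:K}(c), $nK(u,t)\le2k\psi(y)$. The ratio $\psi(ay)/\min\{\psi(y),\psi(y)^a\}$ is positive and continuous for $y\ne0$. Its limits at $-\infty$, $0$ and $\infty$ are $\infty$, $a^2$ and $1$, so it is bounded away from zero. Thus \eqref{eq:gap} and $k\ge1$ imply
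\[
 nK(u,t)-s\,nK_s(u,t)\ge c\min\bigl\{k\psi(y),(k\psi(y))^a\bigr\}.
\]
If $nK(u,t)\ge L_2$, it follows that
\[
 s\,nK_s(u,t)\le(d-1)L_2+(d+1)L_3-cL_2^{1/d}\le(d-1)L_2 .
\]
If $nK(u,t)<L_2$, then $s\,nK_s(u,t)\le L_2\le(d-1)L_2$ as well. In both cases $nK_s(u,t)\le dL_2$, and \eqref{eq:endpoint} is proved.

\paragraph{Divergence for $s\notin[1-1/d,1]$.}
For every $t$ we have $C_{d,\nu}(1/n,t)\le C_{d,\nu}(1/n)=(d+o(1))L_2$ and $K_s(u,t)\ge t\phi_s(u/t)$. So any point with $\FF_n(x)=1/n$ and $F(x)=z/n\in(0,1)$ gives
\begin{equation}
\label{eq:lower}
 T_{n,s,\nu}\ge z\phi_s(1/z)-(d+o(1))L_2 .
\end{equation}

Let $s>1$, and let $x$ be the observation with the smallest value of $F$. Then $\FF_n(x)=1/n$ almost surely. By \eqref{eq:gamma} and $d\ge2$, we have $z\le(\log n)^{-1/2}$ with probability tending to one. Since $z\phi_s(1/z)\sim z^{1-s}/[s(s-1)]$ as $z\searrow0$, the right side of \eqref{eq:lower} tends to infinity in probability.

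Let $s<1-1/d$. Then $\phi_s(0)=1/s^+>d/(d-1)$. Choose $0<\beta<\phi_s(0)$ and $0<\theta<d-1$ with $\beta\theta>d$. For the point in Lemma~\ref{lem:empty}(b) and large $n$, we have $z\phi_s(1/z)\ge\beta\theta L_2$. Again \eqref{eq:lower} shows that $T_{n,s,\nu}\to_p\infty$. \hfill$\Box$

\section{Proofs for Section~\ref{sec:impl}}
\label{sec:proofs3}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
In each case we have shown that under $F$, the statistic $V_n$ is tight and satisfies \eqref{eq:negl}. Condition \eqref{eq:contig} implies that the alternatives are contiguous to $F$. So for every $\eps>0$ there is a $\delta>0$ such that events whose null probabilities have upper limit below $\delta$ have upper limit below $\eps$ under the alternatives. Hence tightness and \eqref{eq:negl} hold under the alternatives too. Furthermore, $\sqrt n(\FF_n-F)\toL\UU+\Psi$ in $\ell^\infty(\RR^d)$ under \eqref{eq:contig}; see \cite[Section~3.10]{VW}. The first paragraph of the proof of Lemma~\ref{lem:reduce} now applies with $\UU+\Psi$ in place of $\UU$.
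\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Let $\Gamma=C^*_{d,\nu}$. Constants may now depend on $d,\nu,\alpha$. By Corollary~\ref{cor:universal}(a) there is a $\kappa>0$ with $P(S_{n,\Gamma}>\kappa)\le\alpha$ for all $n$ and $F$. Almost surely, $\FF_n=F$ at all rational points with $F\in\{0,1\}$, and the band covers $F$ at these points. So $S_{n,\Gamma}\le\kappa$ implies almost surely that $A_n\le F\le B_n$ on $\QQ^d$. This extends to $\RR^d$ by right-continuity, because $A_n(x)$ and $B_n(x)$ depend only on $\FF_n(x)$.

To bound the width we may assume that $n$ is large. Let $u:=\FF_n(x)$. It suffices to bound $|t-u|$ for all $t$ in the set \eqref{eq:accept}.

Suppose first that $1/n\le t\le1-1/n$, and put $\gamma:=(\Gamma(t)+\kappa)/n\le Mn^{-1}\log n$. Since $t(1-t)\Gamma(t)$ is bounded, the first inequality in Fact~\ref{fact:K}(b) gives $|t-u|\le Mn^{-1/2}$. If $u\ge1/2$, this forces $t\ge1/4$ and thus $\gamma\le Mn^{-1}\log\log n$. So $\gamma\le M\gamma_n$ for all $u$, and the second inequality in Fact~\ref{fact:K}(b) gives the other bound.

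Next let $t<1/n$, $y:=\log(1/(nt))>0$ and $k:=nu$. Then $\Gamma(t)+\kappa\le M_1(\log n+y)$ for a constant $M_1$. If $k\ge\max\{e^2,M_1\}$, then
\[
 nK(u,t)\ge nt\,\phi_1(u/t)\ge k(\log k+y-1)\ge k+M_1y,
\]
so that $k\le M_1\log n$. Hence $u<1/2$ and $|t-u|\le Mn^{-1}\log n$.

Finally, let $t>1-1/n$ and $y:=\log(1/(n(1-t)))$. Then $\Gamma(t)+\kappa\le M_1(\log\log n+y)$. The same argument with $1-t$ and $1-u$ gives $u\ge1/2$ and $|t-u|\le Mn^{-1}\log\log n$.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{Alexander} K.~S. Alexander (1987). The central limit theorem for weighted empirical processes indexed by sets. \emph{J. Multivariate Anal.} \textbf{22}, 313--339.

\bibitem{BM} D. Bartl and S. Mendelson (2023). On a variance dependent Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2308.04757.

\bibitem{BJ} R.~H. Berk and D.~H. Jones (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{47}, 47--59.

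\bibitem{Borell} C. Borell (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} \textbf{12}, 239--252.

\bibitem{CES} K.~L. Chung, P. Erd\H{o}s and T. Sirao (1959). On the Lipschitz's condition for Brownian motion. \emph{J. Math. Soc. Japan} \textbf{11}, 263--274.

\bibitem{CCHM} M. Cs\"org\H{o}, S. Cs\"org\H{o}, L. Horv\'ath and D.~M. Mason (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} \textbf{14}, 31--85.

\bibitem{DS} L. D\"umbgen and V.~G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} \textbf{29}, 124--152.

\bibitem{DW} L. D\"umbgen and J.~A. Wellner (2023). A new approach to tests and confidence bands for distribution functions. \emph{Ann. Statist.} \textbf{51}, 260--289. With supplement: arXiv:1402.2918.

\bibitem{Einmahl87} J.~H.~J. Einmahl (1987). \emph{Multivariate Empirical Processes}. CWI Tract 32, Amsterdam.

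\bibitem{Einmahl96} J.~H.~J. Einmahl (1996). Extension to higher dimensions of the Jaeschke--Eicker result on the standardized empirical process. \emph{Comm. Statist. Theory Methods} \textbf{25}, 813--822.

\bibitem{Erdos} P. Erd\H{o}s (1942). On the law of the iterated logarithm. \emph{Ann. of Math.} \textbf{43}, 419--436.

\bibitem{JW} L. Jager and J.~A. Wellner (2007). Goodness-of-fit tests via phi-divergences. \emph{Ann. Statist.} \textbf{35}, 2018--2053.

\bibitem{Kiefer} J. Kiefer (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} \textbf{11}, 649--660.

\bibitem{KM} J. K\"ohne and F. Mies (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

\bibitem{KMW} C. K\"onig, A. Munk and F. Werner (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \emph{Ann. Statist.} \textbf{48}, 655--678.

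\bibitem{Matousek} J. Matou\v{s}ek (1992). Reporting points in halfspaces. \emph{Comput. Geom.} \textbf{2}, 169--186.

\bibitem{OP} S. Orey and W.~E. Pruitt (1973). Sample functions of the $N$-parameter Wiener process. \emph{Ann. Probab.} \textbf{1}, 138--163.

\bibitem{Owen} A.~B. Owen (1995). Nonparametric likelihood confidence bands for a distribution function. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 516--521.

\bibitem{PT} J. Pach and G. Tardos (2013). Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.} \textbf{26}, 645--658.

\bibitem{Reeve} H.~W.~J. Reeve (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\bibitem{RW} C. Rivera and G. Walther (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. \emph{Scand. J. Stat.} \textbf{40}, 752--769.

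\bibitem{SW} G.~R. Shorack and J.~A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley, New York.

\bibitem{Talagrand} M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} \textbf{22}, 28--76.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}

\end{document}
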